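# Sharp local convergence orders for inexact Levenberg–Marquardt methods with nonconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $H$ have a locally Lipschitz derivative and satisfy an error bound on a convex set. The inexact constrained Levenberg–Marquardt method with regularization parameter $\|H\|^\beta$, $\beta\in(0,2]$, and perturbations of size $\|H\|^{1+\beta}$ is then known to converge locally with order $\min\{1+\beta,2\}$. We remove convexity and let the linearized residual enter the subproblem with a power $q\in[1,2]$, where $q=2$ is the usual method. The order $\min\{2,1+\beta/(q-1)\}$ is proved for every closed set if $0<\beta\le q$ and the perturbed subproblems are solved globally. If only stationary points with a descent property are computed, we determine exactly for which $\beta$ this order persists on prox-regular and on super-regular sets. For such points on general closed sets, we assume that the stationarity residual of the least-squares problem is at least a multiple of $\|H\|$. Then the best worst-case order of the usual method is $4/3$. In contrast, $q=1$ with a small constant regularization parameter gives Q-quadratic convergence, even under perturbations of size $\sigma\|H\|$. The exact threshold for $\sigma$ is identified.

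**Keywords** Constrained equation · Levenberg–Marquardt method · Nonconvex set · Error bound · Inexactness · Convergence order

## 1 Introduction

We study the constrained equation

$$H(x)=0,\qquad x\in\Omega, \tag{1}$$

where $H:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz continuous derivative and $\Omega\subseteq\mathbb R^n$ is closed. Solutions may be nonisolated, and $\Omega$ may be nonconvex, as are spheres, complementarity sets and sets of sparse vectors.

Write $\ell(x,s):=H(s)+\nabla H(s)^\top(x-s)$. At an iterate $s\in\Omega$, the inexact constrained Levenberg–Marquardt method uses the subproblem

$$\tfrac12\|\ell(x,s)\|^2+\tfrac12\alpha\|x-s\|^2+\pi^\top(x-s)\to\min_x\quad\text{s.t.}\quad x\in\Omega, \tag{2}$$

with a regularization parameter $\alpha>0$ and a perturbation $\pi\in\mathbb R^n$. Quadratic convergence of the exact method under an error bound goes back to [22] for $\Omega=\mathbb R^n$ and to [12] for convex $\Omega$.

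The result closest to ours is Theorem 1 of Behling and Fischer [3], which extends [9] to convex constraints. It gives the Q-order $\min\{1+\beta,2\}$ if $\alpha=\|H(s)\|^\beta$, $\beta\in(0,2]$, and $\|\pi\|=O(\|H(s)\|^{1+\beta})$. Later work covers Hölder error bounds [2,20], piecewise smooth mappings [11] and adaptive regularization [16]; see also the survey [8]. A similar link between regularization, inexactness and order holds for proximal Newton methods [13]. These results are for convex constraints or none.

Less is known without convexity. The LP-Newton method [6] admits closed sets but relies on global solutions of its subproblems. The frameworks in [5,7] take a bound on the step length as a hypothesis. The methods in [1] and [21] use first-order approximations of $\Omega$ and need a manifold or a nondegeneracy condition, respectively. A local solver applied to (2), however, can only be expected to deliver an approximately stationary point with a decreased objective value. We call such points *admissible* (see Sect. 3) and ask which convergence order they guarantee.

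To this end we replace the first term in (2) by

$$\tfrac1q\|H(s)\|^{2-q}\|\ell(x,s)\|^q,\qquad q\in[1,2].$$

Its gradient at $x=s$ is $\nabla H(s)H(s)$ for every $q$, so sizes of $\pi$ remain comparable. Theorem 1 below keeps the error bound and the rules for $\alpha$ and $\pi$ of [3]. It proves the Q-order

$$\tau:=\min\Big\{2,\;1+\frac{\beta}{q-1}\Big\}\qquad(\beta/0:=\infty) \tag{3}$$

in three settings:

- for global minimizers on any closed set, if $0<\beta\le q$;
- for admissible points on prox-regular sets, if $0<\beta<1$;
- for admissible points on super-regular sets, if $0<\beta\le\beta_q$, where

$$\beta_q:=\min\Big\{q-1,\;\frac{2(q-1)}{2q-1}\Big\}. \tag{4}$$

The order $\tau$ and the last two ranges are sharp. The theorem of [3] is the case of convex $\Omega$ and $q=2$. Already for convex $\Omega$, the choice $q=\min\{1+\beta,2\}$ makes convergence quadratic for every $\beta\in(0,2]$.

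Theorem 2 treats admissible points on arbitrary closed sets. It assumes that a modulus $\mu^*$, defined in (7), is positive. In this class, subproblem (2) guarantees the order $4/3$ for the residuals, and no rule $\alpha=\alpha(s)\in(0,1]$ does better. With $q=1$ and a small constant $\alpha$, convergence is Q-quadratic for all perturbations with $\|\pi\|\le\sigma\|H(s)\|$, provided that $\sigma<\mu^*$. For $\sigma>\mu^*$ the method can stall. The best known level for quadratic convergence with (2) is $\|\pi\|=O(\|H(s)\|^2)$ [3,9].

Lowering the power of the residual is not a new idea. Unsquared Gauss–Newton models are analysed in [4,17,23], and models with growth of higher order in [10]. The use of a large proximal term to control prox-regular subproblems is known from [15]. What we add are the orders and thresholds above, for perturbed subproblems on nonconvex sets.

Section 2 provides estimates for the stationarity residual. The method is defined in Sect. 3 and analysed in Sect. 4. Section 5 contains the sharpness examples.

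Norms are Euclidean or the induced matrix norms, and $\mathscr B(z,\rho)$ is a closed ball. The letter $C$ stands for positive constants that may change from line to line and do not depend on the iterates. We write $a\asymp b$ if $a\le Cb$ and $b\le Ca$.

## 2 An upper Lipschitz property for nonconvex sets

Let $X^*$ be the solution set of (1). We suppose that it is nonempty and fix $x^*\in X^*$.

**Assumption 1** $H$ is differentiable with a locally Lipschitz continuous derivative.

Hence there is $L\ge1$ such that, for all $x,s\in\mathscr B(x^*,1)$,

$$\begin{gathered}\|\nabla H(x)\|\le L,\qquad \|\nabla H(x)-\nabla H(s)\|\le L\|x-s\|,\\ \|H(x)-H(s)\|\le L\|x-s\|,\qquad \|H(x)-\ell(x,s)\|\le L\|x-s\|^2.\end{gathered} \tag{5}$$

**Assumption 2** For some $w,\delta>0$, all $x\in\Omega\cap\mathscr B(x^*,\delta)$ satisfy $w\operatorname{dist}[x,X^*]\le\|H(x)\|$.

By $N_\Omega(x)$ we denote the limiting normal cone [19], which is empty for $x\notin\Omega$. The set $\Omega$ is *super-regular* at $x^*$ [14] if for each $\epsilon>0$ there is a neighborhood $U$ of $x^*$ with

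$$v^\top(\tilde x-x)\le\epsilon\|v\|\,\|\tilde x-x\|\qquad\text{for all }x,\tilde x\in\Omega\cap U,\ v\in N_\Omega(x). \tag{6}$$

It is *prox-regular* at $x^*$ [18] if, for some $U$ and $K>0$, this holds with the right-hand side $K\|v\|\|\tilde x-x\|^2$. Convex sets and $C^{1,1}$ manifolds are prox-regular. Prox-regular sets and $C^1$ manifolds are super-regular.

The stationarity residual of the problem of minimizing $\frac12\|H\|^2$ over $\Omega$ is measured by

$$\mu^*:=\liminf_{x\to x^*,\ x\in\Omega\setminus X^*}\frac{\operatorname{dist}[0,\nabla H(x)H(x)+N_\Omega(x)]}{\|H(x)\|}, \tag{7}$$

with $\mu^*:=\infty$ if no such points $x$ approach $x^*$. Under Assumptions 1 and 2, the condition $\mu^*>0$ is the upper Lipschitz property proved in [3, Lemma 1] for convex sets. The next lemma extends that result. Related criteria for subsmooth problems are given in [24].

**Lemma 1** *Let Assumption 1 hold, and let $\Omega$ be a finite union of closed sets $\Omega_i$. Suppose that each $\Omega_i$ containing $x^*$ is super-regular at $x^*$ and satisfies Assumption 2 with $\Omega_i$ and $X^*\cap\Omega_i$ in place of $\Omega$ and $X^*$. Then $\mu^*\ge w$.*

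*Proof* A regular normal to $\Omega$ at a point is a regular normal to every $\Omega_i$ containing that point. Passing to limits along subsequences shows that $N_\Omega(x)\subseteq\bigcup_iN_{\Omega_i}(x)$. Near $x^*$, only the sets containing $x^*$ contribute. It is therefore enough to consider a single set.

Fix $\epsilon>0$. Take $x\in\Omega\setminus X^*$ close to $x^*$, a nearest point $\bar x\in X^*$, and $v\in N_\Omega(x)$. Put $D:=\|x-\bar x\|$ and $a:=\nabla H(x)H(x)+v$. By (5), we have $\|H(x)-\nabla H(x)^\top(x-\bar x)\|\le LD^2$ and $\|v\|\le\|a\|+L\|H(x)\|$. Together with (6), this gives

$$\|a\|D\ge a^\top(x-\bar x)\ge\|H(x)\|^2-LD^2\|H(x)\|-\epsilon\big(\|a\|+L\|H(x)\|\big)D.$$

Since $\|H(x)\|\ge wD$, it follows that $(1+\epsilon)\|a\|\ge(w-LD-\epsilon L)\|H(x)\|$. Now let $x\to x^*$ and then $\epsilon\to0$. □

In particular, Lemma 1 covers complementarity and sparsity constraints if the error bound holds on each convex piece through $x^*$. Next we transfer the bound from $H$ to its linearization.

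**Lemma 2** *Let Assumption 1 hold and let $0<\mu<\mu^*$. Then there are $\rho\in(0,1]$ and $C_0>0$ so that*

$$\operatorname{dist}[0,\nabla H(s)\ell(x,s)+N_\Omega(x)]\ge\mu\|\ell(x,s)\|$$

*for all $x,s\in\Omega\cap\mathscr B(x^*,\rho)$ with $\|\ell(x,s)\|>C_0\|x-s\|^2$.*

*Proof* Choose $\mu'\in(\mu,\mu^*)$. For small $\rho$, all $x\in\Omega\cap\mathscr B(x^*,\rho)$ and $v\in N_\Omega(x)$ satisfy $\|\nabla H(x)H(x)+v\|\ge\mu'\|H(x)\|$. Abbreviate $\ell:=\ell(x,s)$. By (5), $\|H(x)-\ell\|\le(L/C_0)\|\ell\|$. Hence

$$\begin{aligned}\|\nabla H(s)\ell+v\|&\ge\mu'\|H(x)\|-L\|H(x)-\ell\|-L\|x-s\|\|\ell\|\\&\ge\Big(\mu'-\frac{(\mu'+L)L}{C_0}-2L\rho\Big)\|\ell\|.\end{aligned}$$

The factor in parentheses exceeds $\mu$ if $C_0$ is large and $\rho$ is small. □

## 3 Subproblems and method

Fix $q\in[1,2]$. For $s\in\Omega\setminus X^*$, $\alpha>0$ and $\pi\in\mathbb R^n$, let

$$\psi(x,s):=\tfrac1q\|H(s)\|^{2-q}\|\ell(x,s)\|^q+\tfrac12\alpha\|x-s\|^2+\pi^\top(x-s).$$

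This function is strongly convex in $x$ with modulus $\alpha$, and continuously differentiable in $x$ if $q>1$. We call $x$ *admissible* if

$$0\in\partial_x\psi(x,s)+N_\Omega(x) \tag{8}$$

and

$$\psi(x,s)\le\psi(s,s)+\max\{0,\pi^\top(x-s)\}. \tag{9}$$

Condition (9) says that the objective does not increase, either with or without its linear term. Thus, if a descent method for the unperturbed subproblem is started at $s$ and stopped with stationarity residual $-\pi$, it returns an admissible point.

Every local minimizer of a finite convex function over a closed set satisfies the inclusion corresponding to (8) [19, Theorem 8.15]. Global minimizers of $\psi(\cdot,s)$ over $\Omega$ exist and are therefore admissible. For convex $\Omega$, the global minimizer is the only admissible point.

Starting from $x^0\in\Omega$, the method is

$$x^{k+1}\text{ is any admissible point for }s=x^k,\ \alpha=\alpha_k,\ \pi=\pi^k. \tag{10}$$

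If $x^k\in X^*$, we set $x^{k+1}:=x^k$. When discussing a single step, we write

$$r:=\|H(s)\|,\quad p:=x-s,\quad b:=\|p\|,\quad u:=\|\ell(x,s)\|,\quad g:=r^{2-q}u^{q-1},$$

with $0^0:=1$. By (8), there are $\xi\in\mathbb R^m$ and $v\in N_\Omega(x)$ with

$$\nabla H(s)\xi+\alpha p+\pi+v=0,\qquad\|\xi\|\le g,\qquad\xi^\top\ell(x,s)\ge0, \tag{11}$$

where $\xi=(g/u)\ell(x,s)$ if $u>0$.

**Lemma 3** *Let Assumption 1 hold and let $x$ be admissible. Then*

$$\|\alpha p+\pi\|\le\|\pi\|+r\sqrt{2\alpha},\qquad b\le\frac{2\|\pi\|}{\alpha}+r\sqrt{\frac2\alpha},\qquad r^{2-q}u^q\le r^2+2\|\pi\|b. \tag{12}$$

*If, in addition, $\mu,\rho,C_0$ are as in Lemma 2 and $x,s\in\mathscr B(x^*,\rho)$, then*

$$u\le C_0b^2\qquad\text{or}\qquad\mu g\le\|\alpha p+\pi\|. \tag{13}$$

*Proof* Condition (9) reads

$$\tfrac1qr^{2-q}u^q+\tfrac12\alpha b^2+\min\{0,\pi^\top p\}\le\tfrac1qr^2.$$

This implies the third inequality in (12). If $\pi^\top p\le0$, then

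$$\|\alpha p+\pi\|^2=\|\pi\|^2+2\alpha\big(\tfrac12\alpha b^2+\pi^\top p\big)\le\|\pi\|^2+2\alpha r^2.$$

Otherwise, $\alpha b\le r\sqrt{2\alpha}$. The first inequality holds in both cases, and the second follows from it by the triangle inequality.

If $u>C_0b^2$, we multiply the equation in (11) by $u/g$. Since $N_\Omega(x)$ is a cone, Lemma 2 gives $\mu u\le(u/g)\|\alpha p+\pi\|$. This proves (13). □

For Theorem 1, the parameters are chosen as in [3].

**Assumption 3** There are $\beta>0$ and $c_\pi>0$ such that every step uses $\alpha=\|H(s)\|^\beta$ and $\|\pi\|\le c_\pi\|H(s)\|^{1+\beta}$.

We distinguish three settings, with $\beta_q$ from (4).

- **(A)** $\beta\le q$, and $x$ is a global minimizer of $\psi(\cdot,s)$ over $\Omega$.
- **(B)** $\beta<1$, $\Omega$ is prox-regular at $x^*$, and $x$ is admissible.
- **(C)** $\beta\le\beta_q$, $\Omega$ is super-regular at $x^*$, and $x$ is admissible.

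The following lemma bounds the step length. Its proof for (A) adapts that of [3, Lemma 2].

**Lemma 4** *Let Assumptions 1–3 and one of (A)–(C) hold. Then there is $\kappa>0$ so that*

$$\|x-s\|\le\kappa\|H(s)\|$$

*whenever $s\in\Omega\setminus X^*$ is sufficiently close to $x^*$. In setting (B), such a point $x$ is the unique global minimizer of $\psi(\cdot,s)$ over $\Omega$.*

*Proof* We may assume $r\le1$. Let $\bar s\in X^*$ be nearest to $s$, and put $d:=\|s-\bar s\|$. Then $d\le r/w$ and $\|\ell(\bar s,s)\|\le Ld^2$.

*Setting (A).* Since $\beta\le q$, we have

$$\tfrac12\alpha b^2-c_\pi\alpha rb\le\psi(x,s)\le\psi(\bar s,s)\le r^{2-q}(Ld^2)^q+\tfrac12\alpha d^2+c_\pi\alpha rd\le C\alpha r^2.$$

Thus $b^2-2c_\pi rb\le Cr^2$, which gives $b\le Cr$.

In the other two settings we have $\beta<1$, and (12) yields

$$b\le Cr^{1-\beta/2}. \tag{14}$$

So all admissible points tend to $x^*$ as $s\to x^*$.

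*Setting (B).* By (12) and (14), $r^{2-q}u^q\le2r^2$ for small $r$. Hence $g\le2r$, and (11) and (12) give $\|v\|\le Cr$. Let $\tilde x$ be a global minimizer. It is admissible and therefore also close to $x^*$. Because $-v\in\partial_x\psi(x,s)$, strong convexity and prox-regularity imply

$$\begin{aligned}0\ge\psi(\tilde x,s)-\psi(x,s)&\ge-v^\top(\tilde x-x)+\tfrac12\alpha\|\tilde x-x\|^2\\&\ge\big(\tfrac12r^\beta-KCr\big)\|\tilde x-x\|^2.\end{aligned}$$

For small $r$, this forces $x=\tilde x$. Since $\beta<1\le q$, we are in setting (A).

*Setting (C).* Put $\kappa:=\max\{1,4/w,8c_\pi\}$ and suppose that $b>\kappa r$. Then

$$r\le b,\qquad d\le b/4,\qquad\|\pi\|\le\alpha b/8.$$

Lemma 1 gives $\mu^*\ge w$, so (13) applies with $\mu=w/2$. Consequently,

$$g\le C\big(r^{2-q}b^{2q-3}+\alpha\big)b.$$

If $q\le3/2$, then $b\ge r$ and $\beta\le q-1$ give

$$r^{2-q}b^{2q-3}\le r^{q-1}\le\alpha.$$

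If $q>3/2$, then (14) and $\beta(2q-1)\le2(q-1)$ give

$$r^{2-q}b^{2q-3}\le Cr^{\,q-1-\beta(2q-3)/2}\le C\alpha.$$

In either case $g\le C\alpha b$. By (11), we obtain $\|\xi\|+\|v\|\le C\alpha b$.

Now multiply the equation in (11) by $x-\bar s$. As $\|x-\bar s\|\le b+d\le\frac54b$, we find

$$\begin{aligned}v^\top(\bar s-x)&=\xi^\top\big(\ell(x,s)-\ell(\bar s,s)\big)+(\alpha p+\pi)^\top(x-\bar s)\\&\ge-L\|\xi\|d^2+\alpha b(b-d)-\|\pi\|(b+d)\\&\ge\big(\tfrac12-Cd\big)\alpha b^2.\end{aligned}$$

On the other hand, for any $\epsilon>0$ and $s$ close enough to $x^*$, (6) bounds the left-hand side by $C\epsilon\alpha b^2$. The constants $C$ do not depend on $\epsilon$. Small $\epsilon$ and $d$ therefore lead to a contradiction. □

## 4 Local convergence

We first estimate the new residual. For global minimizers, we compare $x$ with the solution nearest to $x$ itself. This needs no regularity of $\Omega$.

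**Lemma 5** *Under the hypotheses of Lemma 4,*

$$\|H(x)\|\le C\|H(s)\|^\tau$$

*whenever $s\in\Omega\setminus X^*$ is sufficiently close to $x^*$, with $\tau$ from (3).*

*Proof* By Lemma 4, $b\le\kappa r$. We claim that

$$u\le Cr^2\qquad\text{or}\qquad u^{q-1}\le Cr^{\,q-1+\beta}. \tag{15}$$

In setting (C), this follows from (13), because $\|\alpha p+\pi\|\le Cr^{1+\beta}$.

In settings (A) and (B), $x$ is a global minimizer. Let $\bar x\in X^*$ be nearest to $x$, and put $D:=\|x-\bar x\|$. Then $D\le b+\operatorname{dist}[s,X^*]\le Cr$. Thus $\|\bar x-s\|\le Cr$ and $\|\ell(\bar x,s)\|\le Cr^2$. From $\psi(x,s)\le\psi(\bar x,s)$ we obtain

$$\begin{aligned}\tfrac1qr^{2-q}u^q&\le\tfrac1qr^{2-q}\|\ell(\bar x,s)\|^q+\tfrac12\alpha\big(\|\bar x-s\|+b\big)D+\|\pi\|D\\&\le C\big(r^{2+q}+r^{1+\beta}D\big).\end{aligned}$$

Assumption 2 and (5) give $wD\le\|H(x)\|\le u+Cr^2$. If $u\le r^2$, then (15) holds. Otherwise $D\le Cu$, and so

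$$u^q\le C\big(r^{2q}+r^{\,q-1+\beta}u\big).$$

One of the two terms on the right is at least half of their sum, which proves (15).

For $q=1$, the second alternative in (15) is impossible if $r$ is small. For $q>1$, it gives $u\le Cr^{1+\beta/(q-1)}$. Finally, $\|H(x)\|\le u+L\kappa^2r^2$. □

The next lemma is a variant of [9, Lemma 2.9] that permits a bounded number of exceptional steps. From now on, $r_k:=\|H(x^k)\|$.

**Lemma 6** *Let Assumption 1 hold. Let $\rho,\gamma\in(0,1]$, $M\ge1$, $\omega>1$ and an integer $N\ge0$ be given. Then there is $\varepsilon>0$ with the following property. Suppose that $\{x^k\}\subset\Omega$ starts in $\mathscr B(x^*,\varepsilon)$ and that, as long as $x^0,\dots,x^k\in\mathscr B(x^*,\rho)$,*

$$\|x^{k+1}-x^k\|\le Mr_k^\gamma,\qquad r_{k+1}\le Mr_k^\omega,$$

*except that for at most $N$ indices the second inequality is replaced by $r_{k+1}\le Mr_k$. Then $\{x^k\}$ converges to some $\hat x\in X^*$, the residuals converge to zero with Q-order $\omega$, and $\|x^k-\hat x\|=O(r_k^\gamma)$. If $\gamma=1$, then $\{x^k\}$ converges with Q-order $\omega$.*

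*Proof* Put $R:=(2M)^NL$. Choose $\varepsilon\le\rho/2$ with

$$M(R\varepsilon)^{\omega-1}\le\tfrac12,\qquad M(R\varepsilon)^\gamma\le(1-2^{-\gamma})\rho/2.$$

Let $N_k$ be the number of exceptional indices below $k$. By induction,

$$x^k\in\mathscr B(x^*,\rho),\qquad r_k\le(2M)^{N_k}2^{-k}L\varepsilon\le2^{-k}R\varepsilon.$$

Indeed, a regular step at least halves the residual, an exceptional step multiplies it by at most $M$, and the step lengths add up to at most $\rho/2$. Hence $\{x^k\}$ converges to some $\hat x\in X^*$.

After the last exceptional index, $r_{k+1}\le r_k/2$, and so $\|x^k-\hat x\|\le Mr_k^\gamma/(1-2^{-\gamma})$. For $\gamma=1$ and large $k$, it follows with (5) that

$$\|x^{k+1}-\hat x\|\le2Mr_{k+1}\le2M^2r_k^\omega\le2M^2L^\omega\|x^k-\hat x\|^\omega.\qquad\square$$

**Theorem 1** *Let $\Omega$ be closed, let $q\in[1,2]$, and let Assumptions 1–3 hold. Suppose that the steps of method (10) are taken in one of the settings (A), (B) or (C). Then there is $\varepsilon>0$ such that every sequence $\{x^k\}$ with $x^0\in\Omega\cap\mathscr B(x^*,\varepsilon)$ converges to a point of $X^*$ with the Q-order*

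$$\tau=\min\Big\{2,\;1+\frac{\beta}{q-1}\Big\}.$$

*In particular, convergence is Q-quadratic if $q\le1+\beta$.*

*Proof* By Lemmas 4 and 5, Lemma 6 applies with $\gamma=1$, $\omega=\tau$ and $N=0$. □

We now drop all regularity conditions on $\Omega$ and require only admissible points. Assumption 2 is replaced by $\mu^*>0$. Part (c) of the theorem needs no knowledge of problem constants.

**Theorem 2** *Let $\Omega$ be closed, let Assumption 1 hold, and suppose that $\mu^*>0$. In each of the following cases there is $\varepsilon>0$ such that every sequence generated by (10) with $x^0\in\Omega\cap\mathscr B(x^*,\varepsilon)$ converges to a point of $X^*$ at the stated rate.*

*(a) Let $q\in[1,2]$, $\beta\in(0,1)$, $c_\pi>0$, $\alpha_k=r_k^\beta$ and $\|\pi^k\|\le c_\pi r_k^{1+\beta/2}$. Then the residuals converge with Q-order $\nu$ and the iterates with R-order $\nu$, where*

$$\nu:=\min\Big\{2-\beta,\;1+\frac{\beta}{2(q-1)}\Big\}.$$

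*(b) Let $q=1$, $\alpha_k=\alpha>0$ and $\|\pi^k\|\le\sigma r_k$, where $\sigma+\sqrt{2\alpha}<\mu^*$. Then the iterates converge Q-quadratically.*

*(c) Let $q=1$, let $\alpha_0,c_\pi>0$ be arbitrary, and let $\|\pi^k\|\le c_\pi\sqrt{\alpha_k}\,r_k$. Put*

$$\alpha_{k+1}:=\begin{cases}\alpha_k&\text{if }\alpha_k^2r_{k+1}\le r_k^2,\\ \alpha_k/2&\text{otherwise.}\end{cases}$$

*Then the iterates converge Q-quadratically.*

*Proof* (a) Fix $\mu\in(0,\mu^*)$. By (12), $b\le Cr^{1-\beta/2}$ and $\|\alpha p+\pi\|\le Cr^{1+\beta/2}$. For $s$ near $x^*$, (13) therefore gives

$$u\le Cr^{2-\beta}\qquad\text{or}\qquad u^{q-1}\le Cr^{\,q-1+\beta/2}.$$

For $q=1$ and small $r$, only the first alternative is possible. In all cases, $\|H(x)\|\le u+Lb^2\le Cr^\nu$. Lemma 6 applies with $\gamma=1-\beta/2$, $\omega=\nu$ and $N=0$.

(b) Choose $\mu$ with $\sigma+\sqrt{2\alpha}<\mu<\mu^*$. By (12), $b\le Cr$ and $\|\alpha p+\pi\|<\mu r$. Since $g=r$, the second alternative in (13) is excluded. Hence $\|H(x)\|\le(C_0+L)b^2\le Cr^2$ for $s$ near $x^*$. Lemma 6 applies with $\gamma=1$, $\omega=2$ and $N=0$.

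(c) Fix $\mu\in(0,\mu^*)$, take $\rho$ and $C_0$ from Lemma 2, and put $c_1:=2c_\pi+\sqrt2$. By (12),

$$b\le c_1r/\sqrt\alpha,\qquad\|\alpha p+\pi\|\le c_1\sqrt\alpha\,r.$$

Choose $\bar\alpha>0$ with $c_1\sqrt{\bar\alpha}<\mu$ and $(C_0+L)c_1^2\bar\alpha\le1$. Define

$$\underline\alpha:=\min\{\alpha_0,\bar\alpha/2\},\qquad\rho':=\rho\big/\big(1+c_1L/\sqrt{\underline\alpha}\big).$$

Suppose that $x^k\in\mathscr B(x^*,\rho')$ and $\alpha_k\ge\underline\alpha$. Then $x^{k+1}\in\mathscr B(x^*,\rho)$. If $\alpha_k\le\bar\alpha$, the argument in (b) gives

$$r_{k+1}\le(C_0+L)c_1^2r_k^2/\alpha_k\le r_k^2/\alpha_k^2,$$

so $\alpha_k$ is not halved. If $\alpha_k>\bar\alpha$, then $\alpha_{k+1}>\bar\alpha/2$. In both cases, $\alpha_{k+1}\ge\underline\alpha$.

Thus, while the iterates stay in $\mathscr B(x^*,\rho')$, we have $\|x^{k+1}-x^k\|\le c_1r_k/\sqrt{\underline\alpha}$, and at most $\log_2(\alpha_0/\underline\alpha)$ halvings occur. At a halving, (5) gives $r_{k+1}\le(1+c_1L/\sqrt{\underline\alpha})r_k$. At every other step, $r_{k+1}\le r_k^2/\underline\alpha^2$. Lemma 6, with $\rho'$ in place of $\rho$, completes the proof. □

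## 5 Sharpness of the exponents and of the level of inexactness

In Examples 1–4 we take $\pi=0$, and Assumptions 1 and 2 hold. Unless stated otherwise, $\alpha=r^\beta$. Every tail of a constructed sequence is again generated by (10), so the examples provide starting points arbitrarily close to $x^*$.

**Example 1 (the order $\tau$ is attained)** Let $\Omega=\mathbb R$, $H(x)=x+x^2$ and $x^*=0$. For small $s>0$, the minimizer $x$ lies between $s$ and the positive zero of $\ell(\cdot,s)$. Moreover,

$$u+H'(s)b=r,\qquad H(x)=u+b^2.$$

For $q=1$ we have $u=0$. For $q>1$, stationarity gives $H'(s)r^{2-q}u^{q-1}=\alpha b$. Hence $u=o(r)$, $b\asymp r$ and $H(x)\asymp r^\tau$. The order in Theorem 1 is therefore exact.

**Example 2 (setting (B) fails for $\beta\ge1$)** Let $W:=[\frac78,\frac98]$. Take a smooth function $\varphi$ with support in $(\frac34,\frac54)$ and $\varphi(t)=3t-1$ on $W$. Put

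$$f(t):=\sum_{j\ge0}4^{-j}\varphi(2^jt).$$

The supports of the summands are disjoint, so $f'$ is Lipschitz continuous. For $\theta=2^{-k}$, we have $f(t)=3\theta t-\theta^2$ on $\theta W$. Define

$$\Omega:=\{(t,y,z)\mid z=f(t)\},\qquad H(t,y,z):=\big(y+2^{10}t^2,\;2^{10}(z-f(t))\big).$$

The set $\Omega$ is prox-regular, and $H_2$ vanishes on it. Changing $y$ alone shows that Assumption 2 holds at $x^*=0$ with $w=1$.

Let $q\in[1,2]$ and $\beta\ge1$. Let $k$ be large and $\theta=2^{-k}$. Suppose that $s=x^k=(t_k,y_k,z_k)\in\Omega$ satisfies

$$t_k\in\theta W,\qquad\theta^2\le r\le2500\,\theta^2. \tag{16}$$

On the set $S:=\{(t,y,z)\in\Omega\mid t\in\frac\theta2W\}$, the components of $\ell(x,s)$ are

$$\ell_1=H_1(x)-2^{10}(t-t_k)^2,\qquad\ell_2=-2^{10}\cdot\tfrac32\theta\big(t-\tfrac\theta2\big).$$

The point of $S$ with $\ell=0$ has distance at most $\frac58\theta+O(\theta^2)\le\theta$ from $s$. Let $x^{k+1}$ minimize $\psi(\cdot,s)$ over $S$. Since $\alpha\le r$, we obtain

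$$\psi(x^{k+1},s)\le\tfrac12r\theta^2\le\tfrac12r^2.$$

So (9) holds. Moreover, $(u/r)^q\le\theta^2/r\le1$, which gives $u\le\theta\sqrt r\le50\theta^2$.

At the endpoints of $\frac\theta2W$ we have $|\ell_2|=96\theta^2$. Therefore $t_{k+1}$ is an interior point of this interval, and $x^{k+1}$ is a local minimizer over $\Omega$. In particular, it is admissible.

Finally, $|t_{k+1}-t_k|\in[\frac5{16}\theta,\frac{11}{16}\theta]$ implies $50\theta^2\le r_{k+1}\le534\theta^2$. Thus (16) holds for $k+1$. The resulting sequence has $\|x^k\|\asymp2^{-k}$ and converges only linearly.

**Example 3 (setting (C) fails for $\beta>\beta_q$)** Let $q\in[1,2]$ and $\beta>\beta_q$. There is $\eta$ with

$$0<2\eta<\min\{\beta,1\},\qquad\beta-(q-1)+\eta(2q-3)>0,\qquad2-2\eta<\tau. \tag{17}$$

Indeed, if $\beta>q-1$, then $\tau=2$ and any small $\eta>0$ will do. Otherwise,

$$\frac{q-1}{q}<\frac{2(q-1)}{2q-1}<\beta\le1,$$

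and any $\eta$ slightly below $\beta/2$ will do.

Let $H(t,y,z):=(y+t^2,\;z-t^2)$. We first construct a sequence on the surface $z=t^2$. Start at $x^0=(0,r_0,0)$ with small $r_0>0$. Put $h_k:=r_k^{1-\eta}$ and $t_{k+1}:=t_k+h_k$, and choose $y_{k+1}$ so that $\ell_1(x^{k+1},x^k)=0$. Then

$$\ell(x^{k+1},x^k)=(0,h_k^2),\qquad r_{k+1}=h_k^2=r_k^{2-2\eta},\qquad\|x^{k+1}-x^k\|\asymp h_k.$$

The sequence converges to a zero $x^*$ of $H$ with exact order $2-2\eta<\tau$. By the first condition in (17),

$$\psi(x^{k+1},x^k)=O\big(r_k^{2+q(1-2\eta)}+r_k^{2+\beta-2\eta}\big),$$

so (9) holds if $r_0$ is small. Furthermore,

$$\nabla_x\psi(x^{k+1},x^k)=r_k^{2-q}h_k^{2q-2}\,(-2t_k,0,1)+\alpha_k(x^{k+1}-x^k).$$

By the second condition in (17), the last term is of smaller order than the first. Hence this gradient is a multiple of $\big(-(2t_{k+1},0)-e_{k+1},\,1\big)$ for some vectors $e_k\in\mathbb R^2$ with $e_k\to0$.

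We now tilt the surface near each iterate. Let $a_k:=(t_k,y_k)$. Choose radii $\rho_k\in(0,1]$ such that the discs $\mathscr B(a_k,\rho_k)$ are pairwise disjoint and miss the parabola $y=-t^2$. Let $\chi$ be smooth, supported in the unit disc, and equal to one near zero. For $a=(t,y)$, put

$$F(a):=t^2+\sum_{k\ge1}\chi\Big(\frac{a-a_k}{\rho_k}\Big)\,e_k^\top(a-a_k).$$

The summands have disjoint supports and $C^1$ norms of order $\|e_k\|$. So $F$ is continuously differentiable, and its graph $\Omega$ is super-regular.

The graph contains all iterates, and $\nabla F(a_k)=(2t_k,0)+e_k$ for $k\ge1$. Thus (8) holds at every step. The graph also contains the solutions $(t,-t^2,t^2)$. Since $\|(t,y,z)-(t,-t^2,t^2)\|=\|H(t,y,z)\|$, Assumption 2 holds with $w=1$.

For $q=2$ and $\beta>2/3$, we may take $\eta>1/3$, which gives an order below $4/3$. Hence, with subproblem (2) and $\alpha=r^\beta$, the best order guaranteed on super-regular sets is $5/3$. It is obtained for $\beta=2/3$.

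**Example 4 (general closed sets)** Let $H(t,y):=y+t+t^2$ and $\Omega:=T\times\mathbb R$ for a closed set $T\subset\mathbb R$. Assumption 2 holds with $w=1$. Since $N_\Omega(x)\subseteq\mathbb R\times\{0\}$, we also have $\mu^*\ge1$ at every solution.

Start at $x^0=(0,r_0)$ with small $r_0>0$. Given $x^k$ with $t_k\in[0,\frac12]$ and $H(x^k)=r>0$, choose $h>0$ as specified below. Let $x^{k+1}$ minimize $\psi(\cdot,x^k)$ on the line $t=t_{k+1}:=t_k+h$. With $A:=r+(1+2t_k)h\in[r+h,r+2h]$, the objective on this line is

$$\tfrac1qr^{2-q}|\ell|^q+\tfrac12\alpha(A-\ell)^2+\tfrac12\alpha h^2.$$

Its minimizer is $\ell=u\in[0,A)$, and $H(x^{k+1})=u+h^2$.

For both choices below, the increments $h$ add up to at most $\frac12$ if $r_0$ is small. We let $T$ be the closure of $\{t_k\}$ and put $x^*:=\lim x^k$. Each $t_k$ is isolated in $T$, so $x^{k+1}$ is a strict local minimizer over $\Omega$. It remains to verify (9) and to compute the order.

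First let $\beta\in(0,1)$ and $h:=\frac14r^{1-\beta/2}$. For small $r$ we have $A\le3h$. The minimal value is then at most $5\alpha h^2<r^2/2$, so (9) holds and $u\le r$. For $q=1$ we have $u=0$. For $q>1$,

$$r^{2-q}u^{q-1}=\alpha(A-u)\asymp r^{1+\beta/2}.$$

Hence $r_{k+1}\asymp r_k^\nu$, and the order in Theorem 2(a) is exact.

Now let $q=2$, and let $\alpha=\alpha(s)\in(0,1]$ be any function of the current point, fixed before $T$ is chosen. Put $h:=\frac18\min\{r/\sqrt\alpha,\sqrt r\}$. Then $u=\alpha A/(1+\alpha)$, and (9) follows from

$$2\psi(x^{k+1},x^k)=\frac{\alpha A^2}{1+\alpha}+\alpha h^2\le\Big(\frac1{\sqrt2}+\frac14\Big)^2r^2+\frac{r^2}{64}<r^2.$$

Moreover,

$$\tfrac12\alpha h+h^2\le r_{k+1}\le\tfrac12r+2\alpha h+h^2\le\tfrac{49}{64}r.$$

If $\alpha\le r^{2/3}$, then $h^2\ge r^{4/3}/64$. Otherwise, $\frac12\alpha h=r\sqrt\alpha/16\ge r^{4/3}/16$. Thus

$$r_{k+1}\ge r_k^{4/3}/64\qquad\text{for all }k.$$

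So no such rule for $\alpha$ guarantees an order above $4/3$. Theorem 2(a) attains this value with $\beta=2/3$.

We conclude with the level of inexactness in Theorem 2(b). Let $\sigma>\mu^*$. By (7), there are points $s\in\Omega\setminus X^*$ arbitrarily close to $x^*$, and vectors $\pi$, with

$$\|\pi\|\le\sigma\|H(s)\|,\qquad0\in\nabla H(s)H(s)+\pi+N_\Omega(s).$$

For every $q$ and $\alpha$, the point $x=s$ is then admissible, and the method may stay there forever.

Consequently, $\mu^*>0$ is necessary and sufficient for the conclusion of Theorem 2(b) to hold for some $\alpha,\sigma>0$. If $\mu^*>0$, the supremum of the tolerable levels $\sigma$ is exactly $\mu^*$. Assumption 2 alone does not imply $\mu^*>0$, as $H(x)=x$ on $\Omega=\{0\}\cup\{1/j\mid j\ge1\}$ shows at $x^*=0$.

## 6 Final remarks

For subproblem (2), the convergence theorem of [3] holds on every closed set if global minimizers are computed. For admissible points, its order survives exactly for $\beta<1$ on prox-regular sets and for $\beta\le2/3$ on super-regular sets. On prox-regular sets, the proofs of Lemmas 4 and 5 also allow $\alpha=a\|H(s)\|$ with $\beta=1$, but only if $a$ is large in terms of the problem constants.

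A smaller power $q$ restores quadratic convergence without such information. Under Assumptions 1–3, the choice $q=3/2$, $\beta=1/2$ gives differentiable subproblems and Q-quadratic convergence on all super-regular sets, with perturbations of size $\|H\|^{3/2}$. Theorem 2(c) gives Q-quadratic convergence on every closed set with $\mu^*>0$.

These statements do not conflict with the sharpness example in [3], which concerns $q=2$. If $u>0$, condition (8) is the stationarity condition for (2) with $\alpha$ and $\pi$ multiplied by $(u/r)^{2-q}$. A smaller $q$ thus damps the perturbation as the linearized residual decreases. The price is a less smooth subproblem, and we do not claim that it is cheaper to solve. Nor do we claim that the bound $\beta\le q$ in setting (A) is optimal. All results are local.

## References

1. Adachi, S., Okuno, T., Takeda, A.: Riemannian Levenberg–Marquardt method with global and local convergence properties. arXiv:2210.00253 (2022)
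2. Ahookhosh, M., Aragón Artacho, F.J., Fleming, R.M.T., Vuong, P.T.: Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity. Adv. Comput. Math. **45**, 2771–2806 (2019)
3. Behling, R., Fischer, A.: A unified local convergence analysis of inexact constrained Levenberg–Marquardt methods. Optim. Lett. **6**, 927–940 (2012)
4. Burke, J.V., Ferris, M.C.: A Gauss–Newton method for convex composite optimization. Math. Program. **71**, 179–194 (1995)
5. Facchinei, F., Fischer, A., Herrich, M.: A family of Newton methods for nonsmooth constrained systems with nonisolated solutions. Math. Methods Oper. Res. **77**, 433–443 (2013)
6. Facchinei, F., Fischer, A., Herrich, M.: An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. Math. Program. **146**, 1–36 (2014)
7. Fischer, A.: Local behavior of an iterative framework for generalized equations with nonisolated solutions. Math. Program. **94**, 91–124 (2002)
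8. Fischer, A., Izmailov, A.F., Solodov, M.V.: The Levenberg–Marquardt method: an overview of modern convergence theories and more. Comput. Optim. Appl. **89**, 33–67 (2024)
9. Fischer, A., Shukla, P.K., Wang, M.: On the inexactness level of robust Levenberg–Marquardt methods. Optimization **59**, 273–287 (2010)
10. Hu, Y., Li, C., Yang, X.: On convergence rates of linearized proximal algorithms for convex composite optimization with applications. SIAM J. Optim. **26**, 1207–1235 (2016)
11. Izmailov, A.F., Uskov, E.I., Yan, Z.: The piecewise Levenberg–Marquardt method. Adv. Syst. Sci. Appl. **24** (2024)
12. Kanzow, C., Yamashita, N., Fukushima, M.: Levenberg–Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints. J. Comput. Appl. Math. **172**, 375–397 (2004)
13. Lee, C.-p., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026)
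14. Lewis, A.S., Luke, D.R., Malick, J.: Local linear convergence for alternating and averaged nonconvex projections. Found. Comput. Math. **9**, 485–513 (2009)
15. Lewis, A.S., Wright, S.J.: A proximal method for composite minimization. Math. Program. **158**, 501–546 (2016)
16. Marumo, N., Okuno, T., Takeda, A.: Majorization-minimization-based Levenberg–Marquardt method for constrained nonlinear least squares. Comput. Optim. Appl. **84**, 833–874 (2023)
17. Nesterov, Yu.: Modified Gauss–Newton scheme with worst case guarantees for global performance. Optim. Methods Softw. **22**, 469–483 (2007)
18. Poliquin, R.A., Rockafellar, R.T., Thibault, L.: Local differentiability of distance functions. Trans. Am. Math. Soc. **352**, 5231–5249 (2000)
19. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
20. Symoens, B., Rahimi, M., Ahookhosh, M.: Inexact Levenberg–Marquardt methods under Hölder metric subregularity. arXiv:2507.16461 (2025)
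21. Xiao, N., Wang, S., Tang, T., Toh, K.-C.: A quadratically convergent alternating projection method for nonconvex sets. arXiv:2511.22916 (2025)
22. Yamashita, N., Fukushima, M.: On the rate of convergence of the Levenberg–Marquardt method. Computing **15**(Suppl), 239–249 (2001)
23. Yudin, N., Gasnikov, A.: Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355 (2026)
24. Zheng, X.Y., Ng, K.F.: Calmness for L-subsmooth multifunctions in Banach spaces. SIAM J. Optim. **19**, 1648–1673 (2009)
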